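# Subadditivity and the core of Weber location games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cost games in which a coalition pays a fixed cost $K$ plus the least weighted sum of $\ell_p$ distances from its members to one facility in $\mathbb R^m$. Let $K_s$ be the smallest fixed cost that makes the game subadditive, and $K_c$ the smallest that makes its core non empty. We prove that $K_c/K_s$ is bounded by a constant depending only on $p$ if and only if $1<p\le 2$. For Euclidean distances the constant is at most 30, and an explicit rule gives a core allocation whenever $K\ge 30K_s$. For rectilinear distances the worst ratio has order $\sqrt m$. The bounds for $1<p\le2$ extend to convex transportation costs of elasticity at most $b$, with an additional factor $b$.

**Zusammenfassung.** Für Weber-Standortspiele mit linearen Transportkosten und $\ell_p$-Abständen werden die kleinsten Fixkosten verglichen, die Subadditivität beziehungsweise einen nicht-leeren Kern ergeben. Beide Schwellen stimmen genau dann bis auf einen nur von $p$ abhängigen Faktor überein, wenn $1<p\le2$ gilt.

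**Key words:** Cooperative Games, Core, Subadditivity, Weber Problem

## 1 Introduction

Users who could share a facility face two questions. The first is whether sharing is efficient. The second is whether its cost can be divided so that no group prefers to leave. Both answers are positive when the fixed cost of a facility is large. The cost game becomes subadditive at a threshold $K_s$, and its core becomes non empty at a threshold $K_c$. If the fixed cost is at least $K_s$ but below $K_c$, a single facility is efficient and yet no agreement to pay for it is stable. We ask how wide this interval can be.

In the standard models on lines and trees, efficient solutions can be supported by stable allocations (Kolen (1983), Tamir (1993), Haimanko et al (2004)). Haimanko et al (2007) study $K_c$ on the line under the name of stability threshold. In the plane efficiency no longer implies stability, and Drèze et al (2008) compute the subsidy needed by a uniform population. Goemans and Skutella (2004) characterize the discrete facility location games with a non empty core by the exactness of a linear relaxation; Du et al (2026) extend this approach. Bounds on the integrality gap then give allocations that recover a fraction of the total cost, but they do not locate $K_c$.

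The closest earlier work is Puerto et al (2001), who introduced continuous single facility location games. Write $L(N)$ for the optimal transportation cost of all $n$ users. They proved $K_s\le L(N)$ and $K_c\le(n-1)L(N)$, together with a refinement of the second bound. They also found a subadditive game with an empty core.

Here we compare the two thresholds directly. For the classical Weber objective, a weighted sum of $\ell_p$ distances, we prove that if $1<p\le2$ then

$$\tfrac12K_s\le K_c\le C_pK_s. \tag{1}$$

The constant $C_p$ does not depend on the dimension, or on the number, positions or weights of the users. Thus, up to a constant factor in the fixed cost, subadditivity is necessary and sufficient for a non empty core. We also prove that no such constant exists when $p=1$ or $2<p\le\infty$. We know of no earlier comparison of this kind in arbitrary dimension. We do not claim that our constants are optimal, and we do not treat minimax objectives or non convex costs.

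Section 2 defines the games and gives some preliminary properties. Section 3 proves (1), first for the Euclidean norm by means of an explicit rule, and then for all $1<p\le2$. Section 4 deals with the remaining values of $p$.

## 2 Weber location games

A *Weber problem* consists of:

- users $N=\{1,\dots,n\}$ with weights $\mu_i>0$ and positions $a_i\in\mathbb R^m$, not all equal;
- a norm $\|\cdot\|$ on $\mathbb R^m$;
- a convex function $f:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

The problem is *linear* if $f(t)=t$. Given a fixed cost $K\ge0$, its location game is defined by $c_K(\varnothing)=0$ and, for $S\ne\varnothing$,

$$c_K(S)=K+L(S),\qquad L(S)=\min_{y\in\mathbb R^m}\sum_{i\in S}\mu_if(\|a_i-y\|).$$

We write $x(S)=\sum_{i\in S}x_i$ for vectors, $h_S=\sum_{i\in S}h_i$ for families of functions, and $t^+=\max\{t,0\}$. The core is the set of $x\in\mathbb R^n$ with $x(N)=c_K(N)$ and $x(S)\le c_K(S)$ for all $S$. The game is subadditive if $c_K(S\cup T)\le c_K(S)+c_K(T)$ for all disjoint $S,T$. We denote by $K_s$ the least $K\ge0$ for which $c_K$ is subadditive, and by $K_c$ the least $K\ge 0$ for which its core is non empty.

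Throughout, the origin is placed at an optimal location for $N$. Put $r_i=\|a_i\|$ and

$$h_i(y)=\mu_i\big(f(r_i)-f(\|a_i-y\|)\big),\qquad g(S)=\max_y h_S(y),$$

$$G=\max_S g(S)=\max_y\sum_{i\in N}h_i(y)^+ .$$

Thus $g(S)$ is the transportation cost that $S$ saves by choosing its own location. We have $g\ge0$, $g(N)=0$ and $G>0$.

Call $w\in\mathbb R^n_+$ *stabilizing* if $g(S)\le w(N\setminus S)$ for all $S$. Equivalently, for all $y$,

$$\sum_{i\in N}\max\{h_i(y),-w_i\}\le0. \tag{2}$$

The left side of (2) equals $h_{N\setminus T}(y)-w(T)$ for $T=T(y):=\{i:h_i(y)<-w_i\}$. In particular, (2) holds at $y$ if $T(y)=\varnothing$ or $w(T(y))\ge G$.

**Proposition 2.1.** *a) The allocation $x_i=\mu_if(r_i)+w_i$ is in the core of $c_K$ if and only if $w$ is stabilizing and $w(N)=K$. Hence $K_c$ is the least total of a stabilizing vector, and the core is non empty exactly when $K\ge K_c$.*

*b) $G\le K_c$ and $G\le K_s\le2G$.*

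*Proof.* The equality $x(N)=c_K(N)$ means $w(N)=K$. Given this, $x(S)\le c_K(S)$ means $g(S)\le w(N\setminus S)$ for $S\neq\varnothing$. Taking $S=N\setminus\{i\}$ shows $w_i\ge0$. Increasing a stabilizing vector keeps it stabilizing. This proves a) and $G\le K_c$.

The number $K_s$ is the maximum, over disjoint non empty $S,T$, of

$$L(S\cup T)-L(S)-L(T)=g(S)+g(T)-g(S\cup T).$$

This is at most $2G$. It is at least $G$ when $g(S)=G$ and $T=N\setminus S$. □

To prove (1) it therefore suffices to show $K_c\le C_pG$. This gives slightly more, since $G\le K$ holds as soon as no split of $N$ into two coalitions is profitable at fixed cost $K$.

**Example 2.1.** *Take the Euclidean norm and $f(t)=t^2$. Then $g(S)=\|\sum_{i\in S}\mu_ia_i\|^2/\mu(S)$. For a split $N=S\cup T$ this gives $g(S)+g(T)=g(S)\mu(N)/\mu(T)$. So the proportional vector $w_i=K\mu_i/\mu(N)$ is stabilizing exactly when no split is profitable, and $K_c\le K_s$. The same conclusion can be read from Theorem 4.1 of Puerto et al (2001), for unit weights. It rests on an identity special to squared Euclidean distances.*

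We shall use the optimality conditions at the origin. They provide numbers $\hat\mu_i\in\mu_i\partial f(r_i)$, where $\partial f(0)=[0,f'_+(0)]$, and linear functionals $u_i$ of dual norm at most one with $u_i(a_i)=r_i$. The functionals $v_i=\hat\mu_iu_i$ satisfy

$$v_N=0,\qquad h_i(y)\le\hat\mu_i(r_i-\|a_i-y\|)\le v_i(y). \tag{3}$$

The functions $q_i=v_i-h_i$ are convex, non negative and zero at the origin. For $T=N\setminus S$,

$$h_S=v_S-q_S=-v_T-q_S. \tag{4}$$

In a linear problem we may take $\hat\mu_i=\mu_i$. There also $h_i(y)\ge-\mu_i\|y\|$, so a user with $w_i\ge\mu_i\|y\|$ is not in $T(y)$.

The next result reduces convex costs to linear ones. Its hypothesis holds, for instance, for $f(t)=t^b$ with $b\ge1$.

**Proposition 2.2.** *Suppose that $K_c\le CG$ for all linear problems with a given norm. If $f$ has elasticity at most $b$, that is, $tf'_+(t)\le bf(t)$ for all $t>0$, then $K_c\le bCG$ for all problems with this norm and this $f$.*

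*Proof.* Consider the linear problem with weights $\hat\mu_i$, omitting users of weight zero. Denote its savings by $\hat h_i$ and $\hat G$. By (3), the origin is optimal for it and $h_i\le\hat h_i$. Its stabilizing vectors, extended by zeros, are thus stabilizing for the original problem.

If $t=\|a_i-y\|<r_i$, convexity gives $f(t)\le tf(r_i)/r_i$. Hence

$$h_i(y)\ge\mu_if(r_i)(r_i-t)/r_i\ge\hat h_i(y)/b .$$

It follows that $\hat G\le bG$. □

A bound that depends on the dimension is easy to obtain. The use of an Auerbach basis below is borrowed from sampling methods for regression (see Dasgupta et al (2009)).

**Proposition 2.3.** *Every Weber problem in $\mathbb R^m$ satisfies $K_c\le2mG$.*

*Proof.* Consider the seminorm $Z(y)=\sum_i|v_i(y)|$. By Auerbach's lemma there are at most $m$ vectors $z_k$ with $Z(z_k)=1$ such that, modulo the kernel of $Z$, every $y$ is a combination of them with coefficients of absolute value at most $Z(y)$. Put $s_i=\sum_k|v_i(z_k)|$. Then $s(N)\le m$ and $|v_i(y)|\le s_iZ(y)$.

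Take $w_i=2Gs_i$ and fix $y$. The positive parts and the negative parts of the numbers $v_i(y)$ both add up to $P=Z(y)/2$. If $P=0$, (2) is clear. Otherwise, the users with $v_i(y)\ge0$ contribute at most $\min\{G,P\}$ to (2). Each other user contributes at most

$$-\min\{|v_i(y)|,w_i\}\le-|v_i(y)|\min\{1,G/P\}.$$

These bounds add up to $-\min\{G,P\}$. □

**Example 2.2.** *Place unit weights at the vertices of a regular simplex of circumradius one in Euclidean $\mathbb R^m$, and let $f(t)=t^b$. Then $K_s\le L(N)=m+1$. As $b\to\infty$, $L(S)\to0$ for every proper coalition, so*

$$K_c\ge\sum_ig(N\setminus\{i\})\longrightarrow m(m+1).$$

*The order $m$ in Proposition 2.3 is therefore best possible, and a dimension-free bound must depend on $f$. For $m=2$ this is Example 2.3 of Puerto et al (2001).*

## 3 The core

We first dispose of deviations to distant locations. The radius used for this purpose is a variant of the one in Mettu and Plaxton (2003).

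**Lemma 3.1.** *In a linear problem, let $\kappa\ge G$ and let $R>0$ be the solution of*

$$\sum_{i\in N}\mu_i(R-2r_i)^+=\kappa. \tag{5}$$

*If $w_i\ge\mu_i(R-2r_i)^+$ for all $i$, then (2) holds whenever $\|y\|\ge R$.*

*Proof.* If $2r_i<R$, then $h_i(y)\le\mu_i(2r_i-\|y\|)\le-\mu_i(R-2r_i)$. These users contribute at most $-\kappa$ to (2). The others contribute at most $G$. □

For a linear Euclidean problem and $K>0$, consider the following rule.

1. Put $\kappa=K/30$, solve (5) for $R$, and let $\rho=2R/5$ and $O=\{i:r_i>\rho\}$.
2. Put $w_i'=5\mu_i(R-2r_i)^+$.
3. Put $w_i''=\mu_i\min\{R,\lambda/r_i\}$ for $i\in O$, and $w''_i=0$ otherwise. Here $\lambda=\infty$ if $R\mu(O)\le25\kappa$; if not, $\lambda$ is determined by $w''(O)=25\kappa$.
4. User $i$ pays $\mu_ir_i+w_i'+w_i''$, plus an equal share of the non negative remainder $K-w'(N)-w''(N)$.

**Theorem 3.1.** *In a linear Weber problem with the Euclidean norm, this rule gives a core allocation whenever $K\ge30G$. In particular, it does so whenever $K\ge30\min\{K_s,K_c\}$.*

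*Proof.* We have $\kappa\ge G$, and it suffices to prove (2) for $w=w'+w''$. By Lemma 3.1 we may assume $0<s<R$, where $s=\|y\|$. Put $T=T(y)$ and $S=N\setminus T$. We may also assume $T\ne\varnothing$ and $w(T)<\kappa$.

Every $i\in T$ has $w_i<\mu_iR$, whereas $w_i'\ge\mu_iR$ outside $O$. Hence $T\subset O$, $\lambda$ is finite, and $w_i''=\lambda\mu_i/r_i$ on $T$. We bound the two terms on the right of (4).

The inequality underlying the algorithm of Weiszfeld (1937) is

$$\|a_i-z\|\le\frac{r_i^2+\|a_i-z\|^2}{2r_i}=r_i-u_i(z)+\frac{\|z\|^2}{2r_i}.$$

It gives $\kappa\ge h_T(z)\ge v_T(z)-\|z\|^2w''(T)/(2\lambda)$ for every $z$. Choosing $z=-2\lambda y/s^2$, we obtain

$$-v_T(y)\le w''(T)+\frac{\kappa s^2}{2\lambda}. \tag{6}$$

For $i\in O$ let $t_i=u_i(y)/s$. Then

$$\|a_i-y\|^2-(r_i-st_i)^2=s^2(1-t_i^2),\qquad \|a_i-y\|+r_i-st_i\le2(r_i+s)\le7r_i .$$

Since $q_i(y)=\mu_i(\|a_i-y\|-r_i+st_i)$, it follows that

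$$q_i(y)\ge\frac{\mu_is^2(1-t_i^2)}{7r_i}\ge\frac{w_i''s^2(1-t_i^2)}{7\lambda}. \tag{7}$$

Now take $z=\frac{\sqrt3}2\rho\,y/s$. If $i\in O$ and $t_i\ge\sqrt3/2$, then $\|\rho a_i/r_i-z\|\le\rho/2$. Hence $\|a_i-z\|\le r_i-\rho/2$ and $h_i(z)\ge\mu_iR/5\ge w_i''/5$. These users therefore have $w''$-total at most $5\kappa$. Using $-z$, the same holds for those with $t_i\le-\sqrt3/2$.

Consequently, the users of $S\cap O$ with $t_i^2<3/4$ have $w''$-total at least $25\kappa-10\kappa-\kappa=14\kappa$. By (7), $q_S(y)\ge\kappa s^2/(2\lambda)$. Together with (4) and (6), this gives $h_S(y)\le w(T)$. □

The rule needs only the optimal location for $N$ and the solutions of two scalar equations. It computes the cost of no other coalition. Apart from the equal remainder, users near the facility pay more of the fixed cost per unit of weight than distant ones.

**Example 3.1.** *Place unit weights at the $n$ coordinate vectors of Euclidean $\mathbb R^n$, with $f(t)=t$. Then $L(S)=\sqrt{|S|(|S|-1)}$, and the distances to the optimal location are less than one, so $G\le1$. Theorem 3.1 applies for $K\ge30$, while $L(N)$ has order $n$ and $(n-1)L(N)$ has order $n^2$.*

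For other $\ell_p$ norms, the curvature of a user's cost varies greatly between coordinates, and we need a different argument. From now on $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. For $1<p<\infty$ and real $a,t$, put

$$D(a,t)=|a-t|^p-|a|^p+p\,\mathrm{sgn}(a)|a|^{p-1}t,\qquad \psi_a(t)=t^2\max\{|a|,|t|\}^{p-2},$$

with $\psi_a(0)=0$. Then $c\psi_a(t)\le D(a,t)\le C\psi_a(t)$. This is clear for $a=0$. Otherwise homogeneity reduces it to $a=1$, where the quotient is positive and continuous for $t\neq0$ and has positive finite limits at $0$ and $\pm\infty$.

For a user with $r_i>0$ in a linear $\ell_p$ problem we have

$$\|a_i-y\|^p=r_i^p-pr_i^{p-1}u_i(y)+\sum_kD(a_{ik},y_k). \tag{8}$$

For such a user define

$$\Psi_{ik}(t)=\mu_ir_i^{1-p}\psi_{a_{ik}}(t),\qquad\Psi_i(y)=\sum_k\Psi_{ik}(y_k),$$

$$\omega_i=a_i/r_i,\qquad P_iy=y-u_i(y)\omega_i .$$

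When $p\le2$, $\psi_a(t)=\min\{|a|^{p-2}t^2,|t|^p\}$ for $a\ne0$, and $\psi_0(t)=|t|^p$. So $\Psi_{ik}$ is a non decreasing concave function of $t^2$ that vanishes at zero. It follows that $\Psi_{ik}(t)/t^2$ is non increasing in $|t|$ and that $\sqrt{\Psi_{ik}}$ is subadditive. Moreover,

$$\Psi_{ik}(s+t)\le2\Psi_{ik}(s)+2\Psi_{ik}(t),\qquad \Psi_{ik}(\eta t)\le\eta^p\Psi_{ik}(t)\quad(0\le\eta\le1). \tag{9}$$

**Lemma 3.2.** *Consider a linear $\ell_p$ problem with $1<p<\infty$ and a user with $r_i>0$.*

*a) $q_i(y)\le C\Psi_i(y)$ for all $y$.*

*b) If $p\le2$, then $\Psi_i(t\omega_i)\le\mu_it^2/r_i$ for all real $t$.*

*c) If $p\le2$ and $\|y\|\le5r_i/2$, then $c\mu_i\|P_iy\|^2/r_i\le\Psi_i(P_iy)\le Cq_i(y)$.*

*Proof.* Concavity of the $p$-th root gives $\|a_i-y\|\le r_i+(\|a_i-y\|^p-r_i^p)/(pr_i^{p-1})$. So a) follows from (8). Part b) follows from $\psi_a(ta/r_i)\le|a|^pt^2/r_i^2$.

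For c) put $z=P_iy$, so that $u_i(z)=0$ and $\|z\|\le5r_i$. Apply Hölder's inequality to the sum of the terms

$$|z_k|^p=\psi_{a_{ik}}(z_k)^{p/2}\max\{|a_{ik}|,|z_k|\}^{p(2-p)/2}.$$

This gives $\|z\|^2\le(r_i+\|z\|)^{2-p}\sum_k\psi_{a_{ik}}(z_k)$, which proves the first inequality.

For the second, suppose first that $\|y\|\le r_i/2$. Then $a_i-y=\sigma a_i-z$ with $\sigma=1-u_i(y)/r_i\in[1/2,3/2]$. Identity (8), applied at the point $\sigma a_i$, gives

$$\|a_i-y\|^p-(\sigma r_i)^p=\sum_kD(\sigma a_{ik},z_k)\ge c\sum_k\psi_{a_{ik}}(z_k).$$

Since $\|a_i-y\|-\sigma r_i=q_i(y)/\mu_i$, the left side is at most $p(3r_i/2)^{p-1}q_i(y)/\mu_i$. This settles the case $\|y\|\le r_i/2$. In general,

$$\Psi_i(P_iy)\le25\Psi_i(P_iy/5)\le Cq_i(y/5)\le Cq_i(y). \qquad\square$$

The next lemma is the main step. By duality, if stability is expensive then there is a valuable fractional family of deviations. We combine these at random into a single deviation with a comparable saving. The argument is similar in spirit to the domination theorems of Banach space theory (see Pisier (1986)), but uses none of them.

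**Lemma 3.3.** *Consider a linear $\ell_p$ problem with $1<p\le2$. Let $R>0$ and suppose that $r_i\ge\rho:=2R/5$ for all $i$. Then some $w\ge0$ with $w(N)\le CG$ satisfies (2) for all $\|y\|\le R$.*

*Proof.* If $R\mu(N)\le12G$, take $w_i=\mu_iR$. Otherwise choose $\lambda$ so that $w_i^0=\mu_i\min\{R,\lambda/r_i\}$ has total $12G$, and let $U=\{i:\lambda/r_i<R\}$. Call a pair $(T,y)$ *critical* if

$$T\subset U,\qquad w^0(T)\le G,\qquad\|y\|\le R .$$

It suffices to find $w^1\ge0$ with $w^1(N)\le CG$ and $h_{N\setminus T}(y)\le w^1(T)$ for all critical pairs. Indeed, for $w=w^0+w^1$ and $\|y\|\le R$ we have $T(y)\subset U$. So either $(T(y),y)$ is critical or $w(T(y))>G$, and (2) holds in both cases.

*Step 1: a curvature bound.* We claim that every critical pair satisfies

$$\sum_{i\in U}\mu_i\|y\|^2/r_i\le Cq_{N\setminus T}(y). \tag{10}$$

Let $s=\|y\|>0$, and call $i$ *aligned* if $\|P_iy\|\le s/4$. An aligned user has $|u_i(y)|\ge3s/4$. For one of the two points $z=\pm\rho y/s$ we then have $3\rho/4\le u_i(z)\le r_i$, and

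$$\|a_i-z\|\le r_i-u_i(z)+\|P_iz\|\le r_i-\rho/2 .$$

Thus $h_i(z)\ge w_i^0/5$, and the aligned users have $w^0$-total at most $10G$. The non aligned users outside $T$ therefore have $w^0$-total at least $G$. By Lemma 3.2c), each of them has $q_i(y)\ge c\mu_is^2/r_i\ge cw_i^0s^2/\lambda$. So $q_{N\setminus T}(y)\ge cGs^2/\lambda$. The left side of (10) equals $w^0(U)s^2/\lambda\le12Gs^2/\lambda$, which proves the claim.

*Step 2: duality.* The constraints on $w^1$ with $T=\varnothing$ hold automatically. For any other $T$, only a location maximizing $h_{N\setminus T}$ on the ball of radius $R$ matters. Minimizing $w^1(N)$ is thus a finite, feasible linear program. By duality its value is $\Lambda-Q$, where

$$\Lambda=\sum_j\gamma_jv_{S_j}(y_j),\qquad Q=\sum_j\gamma_jq_{S_j}(y_j).$$

Here $(T_j,y_j)$ are finitely many critical pairs, $S_j=N\setminus T_j$, and the coefficients $\gamma_j\ge0$ satisfy

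$$\Gamma_i:=\sum_{j:i\in T_j}\gamma_j\le1\qquad(i\in N).$$

We must show that $\Lambda\le Q+CG$.

By (9) and Lemma 3.2, $\Psi_i(y_j)\le Cq_i(y_j)+2\mu_i\|y_j\|^2/r_i$. Hence (10) gives

$$\sum_{i\in U}\ \sum_{j:i\in S_j}\gamma_j\Psi_i(y_j)\le CQ. \tag{11}$$

*Step 3: splitting the deviations.* For each coordinate $k$, let $\tau_k$ be the least $\tau\ge0$ such that $\sum_{j:|y_{jk}|>\tau}\gamma_j\le2$. Write $y_j=y_j^H+y_j^L$, where $y_j^H$ keeps the coordinates with $|y_{jk}|>\tau_k$ and $y_j^L$ keeps the others.

If $\tau_k>0$, the indices $j$ with $|y_{jk}|\ge\tau_k$ have $\gamma$-total greater than 2. For any user $i$, those among them with $i\in S_j$ have $\gamma$-total greater than 1. Therefore

$$\sum_{j:i\in T_j}\gamma_j\Psi_{ik}(y^L_{jk})\le\Psi_{ik}(\tau_k)\le\sum_{j:i\in S_j}\gamma_j\Psi_{ik}(y_{jk}).$$

This also holds if $\tau_k=0$. Combining it with (11), we get

$$\sum_{i\in U}\sum_j\gamma_j\Psi_i(y_j^L)\le CQ. \tag{12}$$

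A user $i\notin U$ belongs to every $S_j$ and has $w_i^0=\mu_iR$. By (9),

$$\Psi_{ik}(y_{jk})\le2\Psi_{ik}((P_iy_j)_k)+2\Psi_{ik}(R\omega_{ik}).$$

Multiply by $\gamma_j$ and sum over the pairs $(j,k)$ with $|y_{jk}|>\tau_k$. By Lemma 3.2 and $r_i\ge 2R/5$,

$$\sum_j\gamma_j\Psi_i(y_j^H)\le C\sum_j\gamma_jq_i(y_j)+4\mu_iR^2/r_i\le C\sum_j\gamma_jq_i(y_j)+10w_i^0 .$$

Using (11) for the users in $U$, we conclude that

$$\sum_{i\in N}\ \sum_{j:i\in S_j}\gamma_j\Psi_i(y_j^H)\le C(Q+G). \tag{13}$$

*Step 4: two random deviations.* Let $X_j,X_j'$ be mutually independent Poisson variables, both with mean $\gamma_j$. Put $\theta_i=e^{\Gamma_i-1}$ if $X_j=0$ for all $j$ with $i\in T_j$, and $\theta_i=0$ otherwise. Then $0\le\theta_i\le1$, $\mathbb E\theta_i=1/e$, and

$$\mathbb E(\theta_iX_j')=\gamma_j/e,\qquad \mathbb E(\theta_iX_j)=\begin{cases}\gamma_j/e&\text{if }i\in S_j,\\0&\text{if }i\in T_j.\end{cases}$$

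For any $M\subset N$, any location $Y$ and $0<\eta\le1$, we have $\sum_{i\in M}\theta_ih_i(\eta Y)\le G$. Lemma 3.2a) and (9) turn this into

$$\eta\sum_{i\in M}\theta_iv_i(Y)\le G+C\eta^p\sum_{i\in M}\theta_i\Psi_i(Y). \tag{14}$$

First take $M=N$ and $Y=\sum_jX_jy_j^H$. If $\theta_i\ne0$, only indices with $i\in S_j$ contribute to $Y$. Fix $i,k$, put $\beta_j=\Psi_{ik}(y^H_{jk})^{1/2}$, and let sums run over these indices. Subadditivity of $\sqrt{\Psi_{ik}}$ gives

$$\mathbb E\big(\theta_i\Psi_{ik}(Y_k)\big)\le\mathbb E\Big(\sum X_j\beta_j\Big)^2=\sum\gamma_j\beta_j^2+\Big(\sum\gamma_j\beta_j\Big)^2\le3\sum\gamma_j\beta_j^2 .$$

The last step is the Cauchy–Schwarz inequality, since the indices with $\beta_j\ne0$ have $\gamma$-total at most 2. Taking expectations in (14) and using (13),

$$\frac\eta e\sum_j\gamma_jv_{S_j}(y_j^H)\le G+C\eta^p(Q+G). \tag{15}$$

Next take $M=U$ and $Y=\sum_j(X_j-X_j')y_j^L$. Since $T_j\subset U$ and $v_N=0$,

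$$\mathbb E\sum_{i\in U}\theta_iv_i(Y)=-\frac1e\sum_j\gamma_jv_{T_j}(y_j^L)=\frac1e\sum_j\gamma_jv_{S_j}(y_j^L).$$

Conditionally on all the sums $X_j+X_j'$, the differences $X_j-X_j'$ are independent, with mean zero and variances $X_j+X_j'$. As a function of $t^2$, $\Psi_{ik}(t)$ is concave and subadditive. Jensen's inequality therefore gives

$$\mathbb E\Psi_{ik}(Y_k)\le\mathbb E\sum_j(X_j+X_j')\Psi_{ik}(y_{jk}^L)=2\sum_j\gamma_j\Psi_{ik}(y^L_{jk}).$$

By (12) and (14),

$$\frac\eta e\sum_j\gamma_jv_{S_j}(y_j^L)\le G+C\eta^pQ. \tag{16}$$

Adding (15) and (16), we obtain $\Lambda\le2eG/\eta+C\eta^{p-1}(Q+G)$. Since $p>1$, we can choose $\eta$, depending only on $p$, so that $C\eta^{p-1}\le1$. Then $\Lambda-Q\le(2e/\eta+1)G$. □

We can now prove (1).

**Theorem 3.2.** *For every $1<p\le2$ there is a constant $C_p$ such that every linear Weber problem with the $\ell_p$ norm, in any dimension, satisfies*

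$$\tfrac12K_s\le K_c\le C_pG\le C_pK_s .$$

*One may take $C_2=30$. For convex $f$ of elasticity at most $b$, the same holds with $bC_p$ in place of $C_p$.*

*Proof.* By Propositions 2.1 and 2.2 and Theorem 3.1, it remains to prove $K_c\le CG$ for linear problems. Take $R$ from (5) with $\kappa=G$, and let $\rho=2R/5$. We move the users near the origin outwards, so that Lemma 3.3 applies.

Let $\bar\mu_i\le\mu_i$ be the dual norm of $v_i$. It equals $\mu_i$ unless $a_i=0$. Choose a unit vector $\omega_i$ with $a_i=r_i\omega_i$ and $v_i(\omega_i)=\bar\mu_i$. Consider the linear problem with positions $\max\{r_i,\rho\}\,\omega_i$ and weights $\bar\mu_i$, omitting users of weight zero. It has the same functionals $v_i$, so the origin is still optimal.

Its savings satisfy $\bar h_i\ge h_i$. This follows from the triangle inequality, because weights are lowered only for users at the origin, whose savings are non positive.

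A user who has been moved has $r_i<\rho$, and hence $\bar h_i\le\mu_i\rho\le2\mu_i(R-2r_i)$. By (5), the largest saving of a coalition in the new problem is at most $3G$. Lemma 3.3 gives a vector of total at most $CG$ that satisfies (2) for $\|y\|\le R$ in the new problem. Extended by zeros, it does so in the original problem too.

Add $\mu_i(R-2r_i)^+$ to its $i$-th entry. This increases the total by $G$, and by Lemma 3.1 the result is stabilizing. □

## 4 The other $\ell_p$ norms

We begin with rectilinear distances. Here the proportionally egalitarian rule of Puerto et al (2001), with the weights as proportionality coefficients, has the best possible worst-case order.

**Theorem 4.1.** *In a linear Weber problem in $\mathbb R^m$ with the $\ell_1$ norm, the allocation $x_i=\mu_ir_i+K\mu_i/\mu(N)$ belongs to the core whenever $K\ge6\sqrt m\,K_s$.*

*Proof.* Scale so that $\mu(N)=1$, and put $\delta=1/(5\sqrt m)$. Let $I_k$ be the set of real $t$ such that $\{i:a_{ik}<t\}$ and $\{i:a_{ik}>t\}$ both have weight at most $(1+\delta)/2$. It is a compact interval that contains the median $0$. The users with $a_{ik}$ in its interior have weight at most $\delta$, and the function $\sum_i\mu_i|a_{ik}-t|$ is $\delta$-Lipschitz on it. Let $\ell$ be the sum of the lengths $|I_k|$.

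Choose a uniformly random vertex $Y$ of the box $\prod_kI_k$, and let $Y'$ be the opposite vertex. The average of the total transportation costs at $Y$ and at $Y'$ is at most $L(N)+\delta\ell/2$. Moreover,

$$\|a_i-Y\|-\|a_i-Y'\|=\sum_k\varepsilon_kd_{ik},$$

where the $\varepsilon_k$ are independent random signs, and $|d_{ik}|=|I_k|$ unless $a_{ik}$ is interior to $I_k$. Khintchine's inequality, with the constant of Szarek (1976), states that $\mathbb E|\sum_k\varepsilon_kd_{ik}|\ge(\frac12\sum_kd_{ik}^2)^{1/2}$. The right side is at least $\sum_k|d_{ik}|/\sqrt{2m}$.

Sending each user to the nearer of $Y$ and $Y'$ saves at most $K_s$. Using $\min\{s,t\}=(s+t-|s-t|)/2$ and taking expectations, we find

$$K_s\ge\frac\ell2\Big(\frac{1-\delta}{\sqrt{2m}}-\delta\Big)\ge\frac{\ell}{6\sqrt m}.$$

So $K\ge\ell$. Now let $T=N\setminus S$. If $\mu(T)>\delta$, then $K\mu(T)\ge K_s\ge g(S)$. If $\mu(T)\le\delta$, an optimal location $y$ for $S$ is a coordinatewise median of $S$ and lies in the box. Then

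$$g(S)=h_N(y)-h_T(y)\le\mu(T)\ell\le K\mu(T).$$

The result follows from Proposition 2.1a). □

The two examples below use the bounds $K_c\ge\sum_ig(N\setminus\{i\})$ and $K_s\le2G$, both from Proposition 2.1. In both, $f(t)=t$.

**Example 4.1.** *For every $d\ge1$ there are problems in $\ell_1^d$ and in $\ell_\infty^{2^d}$ with $K_c\ge\sqrt d\,K_s$.*

Place unit weights at the $n=2^d$ points of $\{-1,1\}^d\subset\ell_1^d$. For the second problem, use the isometric embedding $x\mapsto(\langle\varepsilon,x\rangle)_{\varepsilon\in\{-1,1\}^d}$, and allow the facility to lie anywhere in $\ell_\infty^{2^d}$.

In either space $\|a_i-y\|+\|-a_i-y\|\ge2d$, with equality when $y$ is the origin or a vertex of the cube. All these locations are thus optimal. Hence

$$g(N\setminus\{i\})\ge h_N(-a_i)-h_i(-a_i)=d,$$

and $K_c\ge nd$.

For fixed $y$ and a uniformly random vertex $a$, the variable $F=\|a-y\|$ has mean at least $d$. It changes by at most 2 when one sign of $a$ is reversed. By the inequality of Efron and Stein (1981), its variance is at most one quarter of the sum of the squares of these $d$ bounds, that is, at most $d$. So

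$$\mathbb E(d-F)^+\le\tfrac12\mathbb E|F-\mathbb EF|\le\tfrac12\sqrt d ,$$

and $K_s\le2G\le n\sqrt d$.

**Example 4.2.** *Let $2<p<\infty$ and $p'=p/(p-1)$. For every power of two $d$ there is an $\ell_p$ problem with $K_c\ge c\,d^{1-p'/2}K_s$.*

Take $B=\lceil d^{p-2}\rceil$ blocks of $d$ coordinates, so that $m=Bd$. Let $H_1,\dots,H_d$ be the rows of a Hadamard matrix. In each block place unit weights at the $2d$ points $\pm d^{-1/p}H_l$, with zeros outside the block. There are $2m$ users, all with $r_i=1$, and the origin is optimal by symmetry. The functionals $u_i$ are the corresponding vectors $\pm d^{-1/p'}H_l$.

Let $\|z\|=1$ and $s\ge0$. Since $D(a,t)\ge c|t|^p$, identity (8) gives

$$h_i(sz)^+\le(1-\|a_i-sz\|^p)^+\le(ps\,u_i(z)-cs^p)^+\le C|u_i(z)|^{p'}.$$

By orthogonality of the rows and $\|z\|_2^2\le m^{1-2/p}$,

$$\sum_iu_i(z)^2=2d^{1-2/p'}\|z\|_2^2\le2B^{1-2/p}.$$

As $p'<2$, Hölder's inequality yields

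$$G\le C(2m)^{1-p'/2}(2B^{1-2/p})^{p'/2}\le CB^{2-p'}d^{1-p'/2}.$$

On the other hand, take $y=-sa_i$. By Lemma 3.2a), $q_j(y)\le C(s^2+s^p)$ for users $j$ in the block of $i$, and $q_j(y)\le Cs^p$ for the others. So (4) gives

$$g(N\setminus\{i\})\ge s-C(ds^2+ms^p).$$

Choose $s=\varepsilon m^{1-p'}$. Since $m\ge d^{p-1}$, we have $ds\le\varepsilon$, and also $ms^{p-1}=\varepsilon^{p-1}$. For a small $\varepsilon>0$ depending only on $p$, it follows that $g(N\setminus\{i\})\ge s/2$. Thus $K_c\ge\varepsilon(Bd)^{2-p'}$, and the claim follows from $K_s\le2G$.

Theorems 3.2 and 4.1 and these two examples give the classification.

**Theorem 4.2.** *Let $1\le p\le\infty$. The ratio $K_c/K_s$ is bounded over all linear Weber problems with the $\ell_p$ norm, in all dimensions, if and only if $1<p\le2$. For $p=1$ and fixed dimension $m$, its supremum lies between $\sqrt m$ and $6\sqrt m$.*
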